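\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\KKK}{\boldsymbol{\mathcal K}}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\infconv}{\mathbin{\square}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\newcommand{\bM}{\boldsymbol M}
\newcommand{\bQ}{\boldsymbol Q}
\newcommand{\bT}{\boldsymbol T}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\bc}{\boldsymbol c}
\newcommand{\bp}{\boldsymbol p}
\newcommand{\bq}{\boldsymbol q}
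\newcommand{\bs}{\boldsymbol s}
\newcommand{\bt}{\boldsymbol t}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\obx}{\overline{\boldsymbol x}}
\newcommand{\ox}{\overline{x}}
\newcommand{\ov}{\overline{v}}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\renewcommand{\labelenumii}{\textup{(\alph{enumii})}}

\begin{document}

\title{\sffamily A short proof of the Combettes--Pesquet\\
primal-dual splitting theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We give a short, self-contained proof of the convergence theorem of
Combettes and Pesquet for primal-dual inclusions with composite,
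Lipschitzian, and parallel-sum type monotone operators. Variable step
sizes, all the error terms, and componentwise strong convergence are
covered. The proof rests on one telescoping inequality. It needs no
comparison with an error-free step, no lemma on quasi-Fej\'er
sequences, and no theorem on the maximality of a sum. Strong
convergence is read off the identity that establishes monotonicity.
The argument also shows that the errors in the first forward step
need only be square-summable.
\end{abstract}

{\bfseries Keywords}
forward-backward-forward algorithm, inexact iteration, monotone
inclusion, parallel sum, primal-dual splitting

{\bfseries Mathematics Subject Classifications (2020)}
47H05, 47J25, 49M29, 90C25.

\section{Introduction}

Primal-dual splitting methods solve a structured monotone inclusion
and its dual while activating each constituent operator on its own;
see \cite{BC17,Com24} for surveys. A basic result of this kind is due
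to Combettes and Pesquet \cite[Theorem~3.1]{CP12}. It concerns the
problem below, in which $\infconv$ stands for the parallel sum (see
\eqref{e:parasum}).

\begin{problem}\label{prob:1}
The data are an integer $m\geq 1$, real Hilbert spaces
$\HH,\GG_1,\ldots,\GG_m$, constants $\mu,\nu_1,\ldots,\nu_m$ in
$\RPP$, a vector $z\in\HH$, a maximally monotone operator
$A\colon\HH\to2^{\HH}$, a monotone $\mu$-Lipschitzian operator
$C\colon\HH\to\HH$ and, for each $i\in I=\{1,\ldots,m\}$, a vector
$r_i\in\GG_i$, a maximally monotone operator
$B_i\colon\GG_i\to2^{\GG_i}$, a monotone operator
$D_i\colon\GG_i\to2^{\GG_i}$ with $\nu_i$-Lipschitzian inverse
$D_i^{-1}\colon\GG_i\to\GG_i$, and a nonzero bounded linear operator
$L_i\colon\HH\to\GG_i$. The primal problem asks for $\ox\in\HH$ with
\begin{equation}\label{e:primal}
z\in A\ox+\sum_{i\in I}L_i^*\big((B_i\infconv D_i)(L_i\ox-r_i)\big)
+C\ox,
\end{equation}
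and the dual problem asks for
$(\ov_1,\ldots,\ov_m)\in\GG_1\times\cdots\times\GG_m$ with
\begin{equation}\label{e:dual}
(\exists\,x\in\HH)\quad
\begin{cases}
z-\sum_{i\in I}L_i^*\ov_i\in Ax+Cx\\
(\forall i\in I)\;\;\ov_i\in(B_i\infconv D_i)(L_ix-r_i).
\end{cases}
\end{equation}
\end{problem}

Two special cases explain how the theorem has been proved so far.

\begin{example}\label{ex:1}
If $z=0$ and the operators $B_i$ and $D_i^{-1}$ are zero, then
\eqref{e:primal} reads $0\in A\ox+C\ox$. Tseng \cite{Tse00} devised
the forward-backward-forward algorithm for this inclusion.
\end{example}

\begin{example}
If $m=1$ and the operators $C$ and $D_1^{-1}$ are zero, then
\eqref{e:primal} reads $z\in A\ox+L_1^*(B_1(L_1\ox-r_1))$.
Brice\~no-Arias and Combettes \cite{BAC11} solved this inclusion and
its dual by running an inexact version of Tseng's algorithm in
$\HH\oplus\GG_1$.
\end{example}

The proof in \cite{CP12} likewise turns Problem~\ref{prob:1} into an
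instance $\boldsymbol0\in\bM\bx+\bQ\bx$ of Example~\ref{ex:1}. It
then has four stages, the first three of which are contained in
\cite[Theorem~2.5]{BAC11}.
\begin{itemize}
\item[(A)]
An error-free step is launched from each iterate, and its distance to
the actual step is followed through the lines of the algorithm.
\item[(B)]
A lemma on perturbed decreasing sequences is applied twice: to the
distances to a solution, to get boundedness, and then to their
squares.
\item[(C)]
Weak cluster points are shown to be solutions. This uses the
maximality of continuous monotone operators, Rockafellar's sum
theorem \cite{Roc70}, and the weak-strong sequential closedness of
maximally monotone graphs. (A contraction argument
\cite[Lemme~2.4]{Bre73} can replace the first two results.)
\item[(D)]
Strong convergence of individual components is obtained from a
separate series of primal and dual estimates, which fills some twenty
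displays.
\end{itemize}
The same plan is followed in \cite{Vu13}. Other works shorten parts
of it. Svaiter \cite{Sva14}, building on \cite{SS99}, derives the
weak convergence of the inexact Tseng algorithm from a general theory
of approximate resolvents. This theory retains (A), quasi-Fej\'er
sequences, and the maximality of $\bM+\bQ$, and it does not address
(D). The approach through warped resolvents and half-space
projections \cite{BuC20,Com24,Gis21}, recently extended to relative
errors in \cite{MR26}, is also built on maximal monotonicity.
Bo\c{t} and Csetnek \cite[Theorem~9]{BoC16} give a shorter version of
(D) for an inertial algorithm without errors, and they keep (C).

Our aim is to prove the whole theorem without these four stages. We
work at the point that the resolvent actually returns, which removes
(A). One exact inequality replaces (B). Testing monotonicity against
a single point of the graph replaces (C). Finally, (D) becomes a
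consequence of the identity which shows that $\bM+\bQ$ is monotone.
The only result on monotone operators that we quote for this purpose
is Minty's theorem, which is already needed to define the algorithm.
The origins of the ingredients are given in Remark~\ref{r:2}.

Section~\ref{sec:2} fixes the notation. The theorem is stated and
proved in Section~\ref{sec:3}. Section~\ref{sec:4} deduces its
variational form.

\section{Notation and background}\label{sec:2}

We follow the conventions of \cite{BC17}. Scalar products are written
$\scal{\cdot}{\cdot}$, weak and strong convergence are written
$\weakly$ and $\to$, and $\oplus$ is the Hilbert direct sum.

Let $\KK$ be a real Hilbert space. An operator
$M\colon\KK\to2^{\KK}$ has graph $\gra M$, domain $\dom M$, range
$\ran M$, inverse $M^{-1}$, set of zeros $\zer M$, and resolvent
$J_M=(\Id+M)^{-1}$. It is monotone if $\scal{x-x'}{u-u'}\geq0$ for
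all $(x,u)$ and $(x',u')$ in $\gra M$, and maximally monotone if it
has, in addition, no proper monotone extension. Both properties pass
to $M^{-1}$. By Minty's theorem \cite{Min62}, if $M$ is maximally
monotone and $\gamma\in\RPP$, then $J_{\gamma M}$ is single-valued
and defined on all of $\KK$. The parallel sum is defined by
\begin{equation}\label{e:parasum}
M_1\infconv M_2=\big(M_1^{-1}+M_2^{-1}\big)^{-1}.
\end{equation}

A \emph{modulus} is an increasing function
$\phi\colon\left[0,+\infty\right[\to[0,+\infty]$ whose only zero is
$0$. Since $\xi_n\geq\xi>0$ forces $\phi(\xi_n)\geq\phi(\xi)>0$,
every modulus satisfies
\begin{equation}\label{e:modulus}
\phi(\xi_n)\to0\quad\Rightarrow\quad\xi_n\to0.
\end{equation}
The operator $M$ is uniformly monotone at $x\in\dom M$ if, for some
modulus $\phi$, we have $\scal{x-x'}{u-u'}\geq\phi(\|x-x'\|)$
whenever $u\in Mx$ and $(x',u')\in\gra M$.

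The rest of this section is used only in Section~\ref{sec:4}. Let
$\varphi$ belong to the class $\Gamma_0(\KK)$ of proper lower
semicontinuous convex functions, and let $\varphi^*$ be its
conjugate. The following facts are in \cite{BC17}. The
subdifferential $\partial\varphi$ is maximally monotone, with inverse
$\partial\varphi^*$ and resolvent $\prox_\varphi$. The Fenchel--Young
inequality $\varphi(x)+\varphi^*(u)\geq\scal{x}{u}$ holds, with
equality exactly when $u\in\partial\varphi(x)$. If $\varphi$ is
$1/\nu$-strongly convex, then $\varphi^*$ is differentiable on $\KK$
and $\nabla\varphi^*$ is $\nu$-Lipschitzian. We also use the fact
that uniform convexity of $\varphi$ at $x\in\dom\partial\varphi$
implies uniform monotonicity of $\partial\varphi$ at $x$
\cite[Section~3.4]{Zal02}. For functions, $\infconv$ is the infimal
convolution:
$(\varphi_1\infconv\varphi_2)(x)
=\inf_{y\in\KK}(\varphi_1(x-y)+\varphi_2(y))$.

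\section{Main result}\label{sec:3}

The hypotheses and conclusions below are those of
\cite[Theorem~3.1]{CP12}.

\begin{theorem}[Combettes--Pesquet]\label{t:1}
Consider Problem~\ref{prob:1} under the assumption
\begin{equation}\label{e:ran}
z\in\ran\Big(A+\sum_{i\in I}L_i^*(B_i\infconv D_i)(L_i\cdot-r_i)
+C\Big).
\end{equation}
Put
\begin{equation}
\beta=\max\{\mu,\nu_1,\ldots,\nu_m\}+\sqrt{\sum_{i\in I}\|L_i\|^2},
\end{equation}
fix $\varepsilon\in\left]0,1/(\beta+1)\right[$, and choose step sizes
$(\gamma_n)_{n\in\NN}$ in $[\varepsilon,(1-\varepsilon)/\beta]$.
Assume that the errors $(a_{1,n})_{n\in\NN}$, $(b_{1,n})_{n\in\NN}$,
$(c_{1,n})_{n\in\NN}$ in $\HH$ and $(a_{2,i,n})_{n\in\NN}$,
$(b_{2,i,n})_{n\in\NN}$, $(c_{2,i,n})_{n\in\NN}$ in $\GG_i$
\textup{(}$i\in I$\textup{)} are absolutely summable. Starting from
any $x_0\in\HH$ and $v_{i,0}\in\GG_i$ \textup{(}$i\in I$\textup{)},
iterate
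\begin{equation}\label{e:algo}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
y_{1,n}=x_n-\gamma_n\big(Cx_n+\sum_{i\in I}L_i^*v_{i,n}
+a_{1,n}\big)\\
p_{1,n}=J_{\gamma_nA}(y_{1,n}+\gamma_nz)+b_{1,n}\\
\textup{for every }i\in I\\
\left\lfloor
\begin{array}{l}
y_{2,i,n}=v_{i,n}+\gamma_n\big(L_ix_n-D_i^{-1}v_{i,n}
+a_{2,i,n}\big)\\
p_{2,i,n}=J_{\gamma_nB_i^{-1}}(y_{2,i,n}-\gamma_nr_i)+b_{2,i,n}\\
q_{2,i,n}=p_{2,i,n}+\gamma_n\big(L_ip_{1,n}-D_i^{-1}p_{2,i,n}
+c_{2,i,n}\big)\\
v_{i,n+1}=v_{i,n}-y_{2,i,n}+q_{2,i,n}
\end{array}
\right.\\
q_{1,n}=p_{1,n}-\gamma_n\big(Cp_{1,n}+\sum_{i\in I}L_i^*p_{2,i,n}
+c_{1,n}\big)\\
x_{n+1}=x_n-y_{1,n}+q_{1,n}.
\end{array}
\right.
\end{equation}
The resulting sequences have these properties.
\begin{enumerate}
\item
$\sum_{n\in\NN}\|x_n-p_{1,n}\|^2<+\infty$ and $(\forall i\in I)$
$\sum_{n\in\NN}\|v_{i,n}-p_{2,i,n}\|^2<+\infty$.
\item
For some solution $\ox$ to \eqref{e:primal} and some solution
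$(\ov_1,\ldots,\ov_m)$ to \eqref{e:dual}:
\begin{enumerate}
\item
$z-\sum_{j\in I}L_j^*\ov_j\in A\ox+C\ox$ and $(\forall i\in I)$
$L_i\ox-r_i\in B_i^{-1}\ov_i+D_i^{-1}\ov_i$.
\item
$(\forall i\in I)$
$-r_i\in-L_i\big((A^{-1}\infconv C^{-1})
(z-\sum_{j\in I}L_j^*\ov_j)\big)+B_i^{-1}\ov_i+D_i^{-1}\ov_i$.
\item
$x_n\weakly\ox$ and $p_{1,n}\weakly\ox$.
\item
$(\forall i\in I)$ $v_{i,n}\weakly\ov_i$ and
$p_{2,i,n}\weakly\ov_i$.
\item
$x_n\to\ox$ and $p_{1,n}\to\ox$ if $A$ or $C$ is uniformly monotone
at $\ox$.
\item
$v_{i,n}\to\ov_i$ and $p_{2,i,n}\to\ov_i$ for each $i\in I$ such that
$B_i^{-1}$ or $D_i^{-1}$ is uniformly monotone at $\ov_i$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
We start from the product space formulation of \cite{CP12}. Put
$\GG=\GG_1\oplus\cdots\oplus\GG_m$, $\KKK=\HH\oplus\GG$, and
$L\colon\HH\to\GG\colon x\mapsto(L_ix)_{i\in I}$, so that
$L^*v=\sum_{i\in I}L_i^*v_i$ and
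$\|L\|^2\leq\sum_{i\in I}\|L_i\|^2$. Let $\bT=\bM+\bQ$ where, for
$\bx=(x,v)\in\KKK$,
\begin{equation}\label{e:MQ}
\begin{aligned}
\bM\bx&=(-z+Ax)\times(r_1+B_1^{-1}v_1)\times\cdots\times
(r_m+B_m^{-1}v_m),\\
\bQ\bx&=(Cx,D_1^{-1}v_1,\ldots,D_m^{-1}v_m)+(L^*v,-Lx).
\end{aligned}
\end{equation}
The zeros of $\bT$ are the points $(\ox,\ov_1,\ldots,\ov_m)$ that
satisfy (ii)(a). By \eqref{e:parasum}, the second inclusion in
(ii)(a) says that $\ov_i\in(B_i\infconv D_i)(L_i\ox-r_i)$. Hence
\eqref{e:ran} says that $\zer\bT\neq\varnothing$, and each zero of
$\bT$ consists of a solution to \eqref{e:primal} and a solution to
\eqref{e:dual}. The first inclusion in (ii)(a) says that
$\ox\in(A^{-1}\infconv C^{-1})(z-\sum_{j\in I}L_j^*\ov_j)$, so
(ii)(a) implies (ii)(b).

The two summands of $\bQ$ have Lipschitz constants
$\max\{\mu,\nu_1,\ldots,\nu_m\}$ and $\|L\|$, so $\bQ$ is
$\beta$-Lipschitzian. The second summand is linear and skew.
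Therefore, for $(\bx,\bu)$ and $(\bx',\bu')$ in $\gra\bT$,
\begin{multline}\label{e:gap}
\scal{\bx-\bx'}{\bu-\bu'}
=\scal{x-x'}{e-e'}+\scal{x-x'}{Cx-Cx'}\\
+\sum_{i\in I}\Big(\scal{v_i-v_i'}{e_i-e_i'}
+\scal{v_i-v_i'}{D_i^{-1}v_i-D_i^{-1}v_i'}\Big)
\end{multline}
for some $e\in Ax$, $e'\in Ax'$, $e_i\in B_i^{-1}v_i$, and
$e_i'\in B_i^{-1}v_i'$. Every scalar product on the right is
nonnegative, so $\bT$ is monotone.

For $\gamma\in\RPP$, the inclusion defining $J_{\gamma\bM}$ decouples
and gives
$J_{\gamma\bM}(x,v)=\big(J_{\gamma A}(x+\gamma z),
(J_{\gamma B_i^{-1}}(v_i-\gamma r_i))_{i\in I}\big)$.
Write $\bx_n=(x_n,(v_{i,n})_{i\in I})$ and
$\by_n=(y_{1,n},(y_{2,i,n})_{i\in I})$, form $\bp_n$, $\bq_n$, and
$\bb_n$ in the same way as $\by_n$, and put
$\ba_n=(a_{1,n},(-a_{2,i,n})_{i\in I})$ and
$\bc_n=(c_{1,n},(-c_{2,i,n})_{i\in I})$. Then \eqref{e:algo} becomes
\begin{equation}\label{e:fbf}
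\begin{aligned}
\by_n&=\bx_n-\gamma_n(\bQ\bx_n+\ba_n),&\qquad
\bp_n&=J_{\gamma_n\bM}\by_n+\bb_n,\\
\bq_n&=\bp_n-\gamma_n(\bQ\bp_n+\bc_n),&
\bx_{n+1}&=\bx_n-\by_n+\bq_n.
\end{aligned}
\end{equation}

We now derive the key inequality. For every $n\in\NN$, define
\begin{equation}\label{e:sut}
\bs_n=J_{\gamma_n\bM}\by_n=\bp_n-\bb_n,\qquad
\bu_n=\gamma_n^{-1}(\by_n-\bs_n)+\bQ\bs_n\in\bT\bs_n,\qquad
\bt_n=\bx_n-\gamma_n\bu_n.
\end{equation}
By \eqref{e:fbf}, $\bt_n-\bs_n=\gamma_n(\bQ\bx_n-\bQ\bs_n+\ba_n)$ and
$\bx_{n+1}-\bt_n=\bb_n+\gamma_n(\bQ\bs_n-\bQ\bp_n-\bc_n)$. Since
$\gamma_n\beta\leq1-\varepsilon$, this gives
\begin{equation}\label{e:err}
\|\bt_n-\bs_n\|\leq(1-\varepsilon)\|\bx_n-\bs_n\|
+\varepsilon\delta_n
\quad\text{and}\quad
\|\bx_{n+1}-\bt_n\|\leq\eta_n,
\end{equation}
where $\delta_n=\gamma_n\|\ba_n\|/\varepsilon$ and
$\eta_n=2\|\bb_n\|+\gamma_n\|\bc_n\|$ are summable. Fix
$\bw\in\zer\bT$ and set
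\begin{equation}\label{e:rho}
\rho_n=\|\bx_n-\bw\|+\sum_{k\geq n}(\delta_k+\eta_k)
\quad\text{and}\quad
\sigma_n=\varepsilon\|\bx_n-\bs_n\|^2
+2\gamma_n\scal{\bs_n-\bw}{\bu_n}.
\end{equation}
Both terms of $\sigma_n$ are nonnegative because $\bT$ is monotone.
Expand the squares on the left below around $\bs_n$, and then use
\eqref{e:err} and the convexity of $\xi\mapsto\xi^2$:
\begin{equation}\label{e:expand}
\begin{aligned}
\|\bx_n-\bw\|^2-\|\bt_n-\bw\|^2
&=\|\bx_n-\bs_n\|^2-\|\bt_n-\bs_n\|^2
+2\gamma_n\scal{\bs_n-\bw}{\bu_n}\\
&\geq\sigma_n-\varepsilon\delta_n^2.
\end{aligned}
\end{equation}
Hence $0\leq\sigma_n\leq(\|\bx_n-\bw\|+\delta_n)^2-\|\bt_n-\bw\|^2$.
If $\xi\geq\zeta\geq0$, then $\xi^2-\zeta^2$ does not decrease when
the same nonnegative number is added to $\xi$ and $\zeta$. Add
$\eta_n+\sum_{k>n}(\delta_k+\eta_k)$ to $\xi=\|\bx_n-\bw\|+\delta_n$
and to $\zeta=\|\bt_n-\bw\|$. The first becomes $\rho_n$ and, by
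\eqref{e:err}, the second becomes at least $\rho_{n+1}$. Thus
\begin{equation}\label{e:key}
(\forall n\in\NN)\quad 0\leq\sigma_n\leq\rho_n^2-\rho_{n+1}^2.
\end{equation}

(i): Summing \eqref{e:key} gives
$\varepsilon\sum_{n\in\NN}\|\bx_n-\bs_n\|^2\leq\rho_0^2$. The claim
follows since $\bx_n-\bp_n=(\bx_n-\bs_n)-\bb_n$.

(ii)(a)--(d): It suffices, by (i) and the first paragraph, to show
that $(\bx_n)_{n\in\NN}$ converges weakly to a zero of $\bT$. By
\eqref{e:key}, $(\rho_n)_{n\in\NN}$ decreases, so
$(\|\bx_n-\bw\|)_{n\in\NN}$ converges for every $\bw\in\zer\bT$. In
particular, $(\bx_n)_{n\in\NN}$ is bounded. Let $\obx$ be any weak
sequential cluster point, say $\bx_{k_n}\weakly\obx$. Since
$\bx_n-\bs_n\to\boldsymbol0$, we have $\bs_{k_n}\weakly\obx$ and, by
\eqref{e:err},
$\varepsilon\|\bu_n\|\leq\|\bx_n-\bt_n\|
\leq2\|\bx_n-\bs_n\|+\delta_n\to0$.
Take one forward-backward step from $\obx$: with $\gamma=\gamma_0$,
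put
\begin{equation}\label{e:test}
\bs=J_{\gamma\bM}(\obx-\gamma\bQ\obx)
\quad\text{and}\quad
\bu=\gamma^{-1}(\obx-\bs)-\bQ\obx+\bQ\bs\in\bT\bs.
\end{equation}
As $\bT$ is monotone and $\bQ$ is $\beta$-Lipschitzian,
\begin{equation}\label{e:minty}
0\leq\lim_{n\to+\infty}\scal{\bs_{k_n}-\bs}{\bu_{k_n}-\bu}
=-\scal{\obx-\bs}{\bu}\leq(\beta-\gamma^{-1})\|\obx-\bs\|^2.
\end{equation}
But $\beta<\gamma^{-1}$. Hence $\bs=\obx$, and \eqref{e:test} gives
$\boldsymbol0=\bu\in\bT\obx$. If $\obx'$ is a second weak sequential
cluster point, it is also a zero of $\bT$, so
$2\scal{\bx_n}{\obx-\obx'}
=\|\bx_n-\obx'\|^2-\|\bx_n-\obx\|^2+\|\obx\|^2-\|\obx'\|^2$
converges. Comparing its limits along the two subsequences gives
$\|\obx-\obx'\|^2=0$. Therefore
$\bx_n\weakly\obx=(\ox,\ov_1,\ldots,\ov_m)\in\zer\bT$.

(ii)(e)--(f): Apply \eqref{e:gap} to $(\obx,\boldsymbol0)$ and
$(\bs_n,\bu_n)$. The left-hand side tends to $0$, because
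$(\bs_n)_{n\in\NN}$ is bounded and $\bu_n\to\boldsymbol0$. Hence so
does each of the nonnegative scalar products on the right. If one of
$A$, $C$, $B_i^{-1}$, $D_i^{-1}$ is uniformly monotone at the
corresponding component of $\obx$, then \eqref{e:modulus} shows that
this component of $\bs_n-\obx$ tends strongly to $0$. The same holds
for $\bx_n-\obx$ and $\bp_n-\obx$, since
$\bx_n-\bs_n\to\boldsymbol0$ and $\bp_n-\bs_n\to\boldsymbol0$.
\end{proof}

The next two remarks record what else the argument gives and where
its ingredients come from.

\begin{remark}\label{r:1}
Dispensing with the error-free step shows that the three types of
errors play different roles.
\begin{enumerate}
\item
Theorem~\ref{t:1} remains true if $(a_{1,n})_{n\in\NN}$ and
$(a_{2,i,n})_{n\in\NN}$ are only square-summable. Indeed, put
$\alpha_n=\varepsilon\sum_{k\geq n}\delta_k^2$ and redefine
\[
\rho_n=\sqrt{\|\bx_n-\bw\|^2+\alpha_n}+\sum_{k\geq n}\eta_k.
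\]
By \eqref{e:expand}, $0\leq\sigma_n\leq\xi^2-\zeta^2$, where
$\xi=\sqrt{\|\bx_n-\bw\|^2+\alpha_n}$ and
$\zeta=\sqrt{\|\bt_n-\bw\|^2+\alpha_{n+1}}$. By \eqref{e:err},
$\zeta+\eta_n\geq\sqrt{\|\bx_{n+1}-\bw\|^2+\alpha_{n+1}}$. Adding
$\sum_{k\geq n}\eta_k$ to $\xi$ and $\zeta$ thus gives \eqref{e:key}
again. From there on, the proof needs only
$\rho_n-\|\bx_n-\bw\|\to0$ and $\delta_n\to0$, which still hold.
\item
The other errors admit no such relaxation. Take $\HH=\RR^2$, $m=1$,
$\GG_1=\RR$, $L_1\colon(\xi_1,\xi_2)\mapsto\xi_1$, $A=C=0$,
$B_1=D_1=\Id$, $z=0$, and $r_1=0$. The second coordinate of
$x_{n+1}-x_n$ is that of $b_{1,n}-\gamma_nc_{1,n}$. If one of
$b_{1,n}$, $c_{1,n}$ equals $(0,1/(n+1))$ for all $n$ and the other
is zero, then $(x_n)_{n\in\NN}$ is unbounded.
\end{enumerate}
\end{remark}

\begin{remark}\label{r:2}
The proof draws on earlier work as follows.
\begin{enumerate}
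\item
The operators \eqref{e:MQ} and the reduction to \eqref{e:fbf} come
from \cite{CP12}, which extends the monotone+skew model of
\cite{BAC11}.
\item
Without errors, \eqref{e:expand} is essentially Tseng's estimate
\cite{Tse00}, in the form given to it by Solodov and Svaiter
\cite{SS99}; see \cite[Lemmas~2.9 and~6.1]{Sva14}. Here it is applied
directly to the perturbed step. Adding the tail of the errors to a
distance is a standard device for quasi-Fej\'er sequences (see
\cite{Com01} for that theory). Squaring the corrected distance is
what lets \eqref{e:key} give boundedness and summability at once.
\item
Inequality \eqref{e:minty} is a variant of Minty's monotonicity
trick. In the language of \cite[Proposition~3.10]{BuC20}, the test
point \eqref{e:test} is a warped resolvent of $\bT$ evaluated at
$\obx$; see also \cite{Gis21}. The argument for the uniqueness of the
cluster point is Opial's \cite{Opi67}.
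\item
The closest antecedent of our proof of (ii)(e)--(f) is
\cite[Theorem~9]{BoC16}. There, in the absence of errors, primal and
dual inequalities are derived separately and then added so that the
coupling terms cancel. With \eqref{e:sut}, this cancellation is
already contained in \eqref{e:gap}, even when errors are present.
\item
The fact that the first forward error enters only through its square
has a counterpart in the analysis of the stochastic mirror-prox
method \cite{JNT11}. Nonsummable perturbations of a different,
projection-based, algorithm are allowed in
\cite[Remark~4.4(i)]{BuC20}.
\end{enumerate}
\end{remark}

\section{Minimization problems}\label{sec:4}

For completeness, we deduce the variational form of the theorem
\cite[Theorem~4.2]{CP12}. The classical weak duality argument is
enough for this.

\begin{problem}\label{prob:2}
Keep the spaces, vectors, constants, and linear operators of
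Problem~\ref{prob:1}. Take $f\in\Gamma_0(\HH)$, a differentiable
convex function $h\colon\HH\to\RR$ whose gradient is
$\mu$-Lipschitzian and, for each $i\in I$, functions $g_i$ and
$\ell_i$ in $\Gamma_0(\GG_i)$, the latter being $1/\nu_i$-strongly
convex. The primal and dual objectives to be minimized are
\begin{align}
\Phi(x)&=f(x)+\sum_{i\in I}(g_i\infconv\ell_i)(L_ix-r_i)+h(x)
-\scal{x}{z},\\
\Psi(v)&=(f^*\infconv h^*)\Big(z-\sum_{i\in I}L_i^*v_i\Big)
+\sum_{i\in I}\big(g_i^*(v_i)+\ell_i^*(v_i)+\scal{v_i}{r_i}\big).
\end{align}
\end{problem}

\begin{theorem}[Combettes--Pesquet]
In Problem~\ref{prob:2}, put $A=\partial f$, $C=\nabla h$,
$B_i=\partial g_i$, and $D_i=\partial\ell_i$, and assume
\eqref{e:ran}. Then Theorem~\ref{t:1} applies, with
$J_{\gamma_nA}=\prox_{\gamma_nf}$,
$J_{\gamma_nB_i^{-1}}=\prox_{\gamma_ng_i^*}$, and
$D_i^{-1}=\nabla\ell_i^*$ in \eqref{e:algo}. Moreover:
\begin{enumerate}
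\item
$\ox$ minimizes $\Phi$ and $\ov=(\ov_1,\ldots,\ov_m)$ minimizes
$\Psi$.
\item
$x_n\to\ox$ and $p_{1,n}\to\ox$ if $f$ or $h$ is uniformly convex at
$\ox$. Likewise, $v_{i,n}\to\ov_i$ and $p_{2,i,n}\to\ov_i$ if $g_i^*$
or $\ell_i^*$ is uniformly convex at $\ov_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Everything except (i) follows from Theorem~\ref{t:1} and the facts
recalled at the end of Section~\ref{sec:2}. For $x,u\in\HH$ and
$y,v\in\GG$, set
\begin{align*}
F(x,y)&=f(x)+h(x)-\scal{x}{z}
+\sum_{i\in I}\big(g_i(L_ix-r_i-y_i)+\ell_i(y_i)\big),\\
G(v,u)&=f^*(z-L^*v-u)+h^*(u)
+\sum_{i\in I}\big(g_i^*(v_i)+\ell_i^*(v_i)+\scal{v_i}{r_i}\big).
\end{align*}
Adding the Fenchel--Young inequalities for $f$, $h$, $g_i$, and
$\ell_i$ gives $F(x,y)+G(v,u)\geq0$. By Theorem~\ref{t:1}(ii)(a), all
of them are equalities at $\ox$, $\ov$, $\overline u=\nabla h(\ox)$,
and $\overline y=(\nabla\ell_i^*(\ov_i))_{i\in I}$. Hence
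$(\ox,\overline y)$ minimizes $F$ and $(\ov,\overline u)$ minimizes
$G$. Since $\Phi=\inf_yF(\cdot,y)$ and $\Psi=\inf_uG(\cdot,u)$, we
obtain (i).
\end{proof}

\end{document}
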